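\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{Feature space sketching attains the minimax risk\\ of logistic regression on every design}
\author{Claude}
\date{Autonomous unpublished manuscript}

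\begin{document}
\maketitle

\begin{abstract}
We determine the minimax prediction risk of logistic regression, up to absolute constant factors, for every feature distribution, every sample size, and every bound on the Euclidean norm of the parameter. We make no moment, margin, or curvature assumption. In squared Hellinger distance, and in squared error of the predicted probabilities, the risk is the cost of the best sketch of a simple form: discard some points and keep the leading principal components of the rest. The upper bound rests on a new inequality for saturating functions of a linear subspace, which removes the logarithm from the best assumption-free bound known for this model. The lower bound comes from a polynomial time algorithm that finds either a good sketch or a prior on which every estimator fails.
\end{abstract}

\section{Introduction}

Logistic regression is often run on a compressed version of the features. Compression discards signal, but it also leaves fewer parameters to learn. It is natural to ask how accurate the resulting predictions are, and whether any other method could do better on the same data. The second question requires knowing the best accuracy attainable on a \emph{given} feature distribution, or \emph{design}.

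Let $\Dc$ be a distribution on $\R^d$ and let $\sigma(t)=1/(1+e^{-t})$. We observe $n$ independent pairs $(x_i,y_i)\in\R^d\times\{-1,1\}$ with
\begin{equation}\label{eq:model}
x_i\sim\Dc,\qquad \Pr(y_i=y\mid x_i)=\sigma(y\,x_i^T\beta),\qquad \|\beta\|_2\le R.
\end{equation}
A predictor is a function $f:\R^d\to\R$ that estimates the log-odds. We measure its error by the squared Hellinger distance between the predicted and true label distributions:
\[
\Hc(f,\beta)=\E_{x\sim\Dc}\,h^2(f(x),x^T\beta),\qquad
h^2(s,t)=\sum_{y=\pm1}\Big(\sqrt{\sigma(ys)}-\sqrt{\sigma(yt)}\Big)^2 .
\]
The minimax risk of the design is $\inf_{\hat f}\sup_{\|\beta\|_2\le R}\E\,\Hc(\hat f,\beta)$. The infimum is over all estimators, which may know $\Dc$ and $R$. An important special case is the uniform distribution on the rows of a large unlabeled data matrix.

Dexter, Khanna, Raheel, and Drineas~\cite{DKRD} studied regularized logistic regression on the sketched features $P^Tx$, where $P\in\R^{d\times k}$ has orthonormal columns. They bounded the distance between the sketched and original solutions from both sides. They left two questions open: how such bounds relate to accuracy in and out of sample, and what can be said about nonlinear dimensionality reduction. We show that sketching gives a complete description of the attainable prediction risk. On every design, a sketch computed without labels supports an estimator that is within a constant factor of every other method, including all methods based on nonlinear features.

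\subsection{Our contributions}

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

\textbf{The minimax risk of every design.} Write $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue, with $\lambda_{d+1}=0$, and define
\begin{equation}\label{eq:psi}
\Psi_n(\Dc,R)=\inf_{k,\,S}\Big\{\frac kn+\Pr(x\notin S)+R^2\,\lambda_{k+1}\big(\E[xx^T\one_S(x)]\big)\Big\}.
\end{equation}
Here $0\le k\le d$, and $S$ ranges over bounded Borel subsets of $\R^d$. The three terms pay for the retained dimensions, the discarded points, and the discarded dimensions. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that for \emph{all} $d$, $n$, $\Dc$, and $R$,
\begin{equation}\label{eq:main}
c\,\Psi_n(\Dc,R)\ \le\ \inf_{\hat f}\sup_{\|\beta\|_2\le R}\E\,\Hc(\hat f,\beta)\ \le\ C\,\Psi_n(\Dc,R).
\end{equation}
The lower bound holds even for the weighted classification error
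\[
\Mc(f,\beta)=\E_{x\sim\Dc}\Big[\big(\sigma(x^T\beta)-\tfrac12\big)^2\,\one\{\sign f(x)\ne\sign x^T\beta\}\Big],
\]
where $\sign 0=1$. Since $\Mc(f,\beta)\le\E(\sigma(f(x))-\sigma(x^T\beta))^2\le\Hc(f,\beta)$, all three errors have minimax rate $\Psi_n$.

The same theorems settle the in-sample problem. Suppose that one label is observed for each row of a fixed matrix $X\in\R^{n\times d}$ with singular values $s_1\ge s_2\ge\cdots$, padded with zeros. Then the minimax risk, averaged over the rows, is within constant factors of
\begin{equation}\label{eq:fixed}
\frac1n\min_{k\ge0}\big\{k+R^2s_{k+1}^2\big\}.
\end{equation}
This is the rate of linear regression with unit Gaussian noise, however large the log-odds are.

Thus ordinary principal components are optimal in sample. Out of sample they can fail. Let $R=1$ and $n,d\ge2$. With probability $1-1/n$ let $x=\pm e_1$ with a random sign, and otherwise let $x=\sqrt{nd}\,e_j$ for a uniform $j\in\{2,\dots,d\}$. Then $\Psi_n\le 2/n$, using $k=1$. However, $e_1$ is the last principal direction, so every function of the first $d-1$ components has constant error when $\beta=e_1$.

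\textbf{Estimation without logarithms.} The upper bound in eqn.~\eqref{eq:main} needs an estimator with risk $O(k/n)$ in a $k$-dimensional logistic model. The design and the parameter are unrestricted, and the model is only approximately correct. The best bound we know in this generality is of order $k\log(n/k)/n$~\cite{BC}. A logarithm is unavoidable for the likelihood ratio statistic, whose worst-case size is $k\log(en/k)$~\cite{CPZ}. Theorems~\ref{thm:in} and~\ref{thm:out} show that it can be avoided for the risk. The main new tool is Lemma~\ref{lem:key}.

\textbf{Computing the sketch.} Eqn.~\eqref{eq:psi} involves a search over sets of points. We find a sketch of cost $O(\Psi_n+1/n)$ with polylogarithmically many singular value decompositions of the reweighted data matrix. Ordinary regularized logistic regression on this sketch loses a factor $O(\log n)$ (Theorem~\ref{thm:efficient}). The estimator that avoids this loss solves a nonconvex problem, and we do not claim that it is efficient.

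\textbf{Extensions.} Appendix~\ref{app:ext} shows that the minimax risk with no norm constraint is of order $\E\rank(X)/n$, where $X$ is the sample matrix. It also shows that $R$ need not be known, and that unlabeled samples can replace knowledge of $\Dc$. The minimax excess logistic loss lies between $c\Psi_n$ and $C\Psi_n\ln(e/\Psi_n)$. The minimax excess misclassification probability lies between $c\Psi_n$ and $C\sqrt{\Psi_n}$, and both extremes occur.

\subsection{Related Work}

For linear models, the minimax risk over an ellipsoid is classical, and so is the near-optimality of truncation~\cite{Pinsker,DLM}. Mourtada~\cite{Mourtada} and Pathak, Wainwright, and Xiao~\cite{PWX} treat arbitrary random designs. Eqn.~\eqref{eq:main} is a counterpart of their results for logistic regression. The new difficulty is that the Fisher information depends on the unknown parameter and can be exponentially small.

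Sharp results for logistic regression are known for Gaussian and other regular designs~\cite{HM,CLM,CM}. Upper bounds for general designs usually depend on the Hessian at the optimum~\cite{Bach} or on the norms of the points and the parameter~\cite{Foster,MG}. Closest to eqn.~\eqref{eq:fixed} is the work of Li, Yi, and Neykov~\cite{LYN}. They express a fixed-design minimax rate for the log-odds through Kolmogorov widths, with constants that depend on a bound on the log-odds. Closest to our upper bound is the work of Baraud and Chen~\cite{BC}, which covers all VC-subgraph models at the price of a logarithm. General entropy methods~\cite{YB} give matching rates under boundedness or regularity conditions that we do not assume.

Sabato, Srebro, and Tishby~\cite{SST} sought a distribution-specific characterization for large margin learning. Their lower bound concerns one learning rule and sub-Gaussian product distributions, and they show that the covariance matrix is not enough in general. In our setting, the missing information is supplied by the set $S$ in eqn.~\eqref{eq:psi}. Work on coresets and space complexity~\cite{MSSW,MO,DDK} compresses the loss function of an already labeled data set, which is a different problem. We credit the sources of our techniques where we use them.

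\section{Estimation in the sketched space}

This section studies logistic regression with $k\ge1$ arbitrary features. We first record some elementary facts.

Let $\alpha(t)=\arcsin\sqrt{\sigma(t)}$. Then $h(s,t)=2\sin(|\alpha(s)-\alpha(t)|/2)$, so $h$ is a metric, $h^2\le2$, and balls for $h$ are intervals. We also have $\sqrt{\sigma'}=2\alpha'=\frac12\sin2\alpha$ and $|(\ln\sigma')'|\le1$. These give
\begin{equation}\label{eq:hfacts}
\sigma'(s)\le2\sigma'(t)+8h^2(s,t),\qquad \sigma'(t)\min\{1,u^2\}\le Ch^2(t,t+u).
\end{equation}
Let $\kl(s,t)$ be the Kullback--Leibler divergence of the label distribution with log-odds $s$ from the one with log-odds $t$. Then
\begin{equation}\label{eq:klfacts}
h^2(s,t)\le\kl(s,t)\le(s-t)^2/8,\qquad \kl(s,0)\le\min\{1,s^2\}.
\end{equation}
We will twice use the Donsker--Varadhan inequality $\E_QF\le\KL(Q\|\pi)+\ln\E_\pi e^F$.

\subsection{Saturating functions of a subspace}

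Define
\[
\chi(t)=1-e^{-t^2},\qquad \rho(v)=\sum_{i=1}^n\chi(v_i)\quad(v\in\R^n),
\]
and note that $\frac12\min\{1,t^2\}\le\chi(t)\le\min\{1,t^2\}$. For a subspace $V$, the set $\{v\in V:\rho(v)\le r\}$ is in general not convex, and its elements may have huge entries in many different positions. A union bound over these positions costs a logarithm. The next lemma avoids it. It says that, after a harmless perturbation, each $v$ can be described with a small multiple of $\rho(v)$ bits.

The construction combines Gaussian smoothing, as in PAC-Bayesian analyses of least squares~\cite{AC}, with a random sample conditioned to avoid the large entries, in the spirit of Clarkson and Shor~\cite{CS}. The leave-one-out step follows~\cite{CLMMPS}.

\begin{lemma}\label{lem:smooth}
Let $V\subseteq\R^n$ be a subspace of dimension at most $k$, let $V_0\subset V$ be bounded, and let $0<p\le1/2$. There are probability measures $\pi$ and $(Q_v)_{v\in V_0}$ on $V$ such that, for every $v\in V_0$:
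\begin{enumerate}
\item[(i)] $\KL(Q_v\|\pi)\le1+5p\,\rho(v)$;
\item[(ii)] if $f_1,\dots,f_n$ are $C^2$ functions with $|f_i(t)|+|f_i''(t)|\le(1+|t|)^{-3}$, then
\[
\sum_{i=1}^n\big|\E_{u\sim Q_v}f_i(u_i)-f_i(v_i)\big|\le Ck/p .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let the columns of $Z$ be an orthonormal basis of $V$, and let $z_i^T$ be its rows. Choose $\lambda>0$ with $\lambda\|v\|_2^2\le2$ on $V_0$. Let $U_1,\dots,U_n$ be independent, each equal to $0$ with probability $1-p$ and uniform on $[0,1]$ otherwise. Put
\[
A_U=\lambda I+\sum_iU_i^2z_iz_i^T .
\]
Let $g$ be an independent standard Gaussian vector, and let $\pi$ be the law of $ZA_U^{-1/2}g$.

Given $v$, put $t_i=\max\{1,|v_i|\}$. Let $Q_v$ be the law of $v+ZA_U^{-1/2}g$ when $U$ is conditioned on $U_i\le1/t_i$ for all $i$. Expectations below refer to this conditional law. The $U_i$ remain independent, and $U_i$ has a constant density between $p$ and $2p$ on $(0,1/t_i]$.

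For (i), data processing and the chain rule give
\[
\KL(Q_v\|\pi)\le\sum_i\ln\frac1{1-p+p/t_i}+\frac\lambda2\|v\|_2^2+\frac12\sum_iv_i^2\,\E U_i^2 .
\]
The $i$-th logarithm is zero if $|v_i|\le1$ and at most $2p$ otherwise. Also, $\E U_i^2\le2p/(3t_i^3)$. The total is at most $1+\frac73p\sum_i\min\{1,v_i^2\}\le1+5p\rho(v)$.

For (ii), note that given $U$, the coordinate $u_i$ is Gaussian with mean $v_i$ and variance $\tau_i^2=z_i^TA_U^{-1}z_i$. Let $\bar\tau_i^2\ge\tau_i^2$ be the same quantity with $U_i$ replaced by zero. It is independent of $U_i$. The Sherman--Morrison formula gives
\[
\sum_i\frac{U_i^2\bar\tau_i^2}{1+U_i^2\bar\tau_i^2}=\sum_iU_i^2\tau_i^2\le k .
\]
With probability at least $p/(2t_i)$ we have $U_i\ge1/(2t_i)$, and then the $i$-th term is at least $\frac15\min\{1,\bar\tau_i^2/t_i^2\}$. Therefore
\[
\sum_i\frac1{t_i}\,\E\min\{1,\tau_i^2/t_i^2\}\le10k/p .
\]
It remains to show the following for a function $f$ as in (ii), a standard Gaussian scalar $g$, and $t=\max\{1,|a|\}$:
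\begin{equation}\label{eq:heat}
|\E f(a+\tau g)-f(a)|\le\frac Ct\min\{1,\tau^2/t^2\}.
\end{equation}
We have $\int|f|\le1$ and $|f(a)|\le t^{-3}$. If $\tau\ge t$, the left side is at most $1/\tau+t^{-3}\le2/t$.

If $0<\tau<t$, split according to the event $|\tau g|\le t/2$. On this event the linear Taylor term averages to zero and $|f''|\le8/t^3$ along the segment, so the contribution is at most $4\tau^2/t^3$. Off this event the density of $\tau g$ is at most $\tau^{-1}e^{-t^2/(8\tau^2)}\le C\tau^2/t^3$. The contribution there is at most $C\tau^2/t^3+|f(a)|\cdot4\tau^2/t^2$. This proves eqn.~\eqref{eq:heat}.
\end{proof}

The perturbation in Lemma~\ref{lem:smooth} usually keeps a large entry large, but it may change its sign. We recover the values at the large entries by a VC argument that is confined to those entries. The result is a bound on an offset Rademacher complexity in the sense of~\cite{LRS}.

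\begin{lemma}\label{lem:key}
Let $V\subseteq\R^n$ be a subspace of dimension at most $k$, and let $\varepsilon_i$ be independent uniform signs. Let $\phi_i$ be nondecreasing $C^2$ functions with $\phi_i(0)=0$ and $|\phi_i|,|\phi_i'|,|\phi_i''|\le2$. For $0<\delta\le1$,
\[
\E\sup_{v\in V}\Big[\sum_i\varepsilon_i\phi_i(v_i)-\delta\rho(v)\Big]\le Ck/\delta^2 .
\]
The same bound holds with every $\phi_i$ replaced by $\chi$.
\end{lemma}

\begin{proof}
By monotone convergence it suffices to take the supremum over a bounded set $V_0\ni0$. Write $\phi_i=f_i+\phi_i\chi$, where $f_i(t)=\phi_i(t)e^{-t^2}$. For $u\in V$ define
\[
F(u)=\sum_i\varepsilon_if_i(u_i)+\sup_{v'\in V}\sum_i\varepsilon_i\phi_i(v_i')\chi(u_i).
\]
Up to a constant factor, both $f_i$ and $1-\chi$ satisfy the hypothesis of Lemma~\ref{lem:smooth}(ii). So for all signs and all $v\in V_0$,
\begin{equation}\label{eq:transfer}
\sum_i\varepsilon_i\phi_i(v_i)\le\E_{Q_v}F+Ck/p,\qquad \E_{Q_v}\rho\le\rho(v)+Ck/p .
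\end{equation}

Now fix $u$. Since the $\phi_i$ are monotone, the class of functions $i\mapsto\phi_i(v_i')$, $v'\in V$, has pseudo-dimension at most $k$. For every probability measure, its $L_2$ covering number at radius $r\le1$ is therefore at most $(C/r)^{Ck}$~\cite{Haussler}. Use the measure proportional to $\chi(u_i)^2$. Dudley's entropy integral gives
\[
\E_\varepsilon F(u)\le C\Big(k\sum_i\chi(u_i)^2\Big)^{1/2}\le C\sqrt{k\rho(u)} .
\]
Changing $\varepsilon_i$ changes $F(u)$ by at most $8\min\{1,|u_i|\}$. By the bounded differences inequality, there is an absolute constant $C_1\ge1$ such that for all $s>0$,
\[
\ln\E_\varepsilon e^{sF(u)}\le Cs\sqrt{k\rho(u)}+Cs^2\rho(u)\le k+C_1s^2\rho(u).
\]
Let $\Lambda=\ln\E_{u\sim\pi}\exp(sF(u)-C_1s^2\rho(u))$. Jensen's inequality gives $\E_\varepsilon\Lambda\le k$. By the Donsker--Varadhan inequality and Lemma~\ref{lem:smooth}(i), for all $v\in V_0$ simultaneously,
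\[
s\,\E_{Q_v}F\le C_1s^2\,\E_{Q_v}\rho+1+5p\rho(v)+\Lambda .
\]
Take $s=\delta/(2C_1)$ and $p=\delta s/10$. Together with eqn.~\eqref{eq:transfer}, this gives
\[
\sum_i\varepsilon_i\phi_i(v_i)\le\delta\rho(v)+(1+\Lambda)/s+Ck/p ,
\]
and the first claim follows. For the second claim, repeat the argument with $F(u)=\sum_i\varepsilon_i\chi(u_i)$.
\end{proof}

\begin{lemma}\label{lem:bern}
Let $V$, $\phi_i$, and $\delta$ be as in Lemma~\ref{lem:key}, and let $Y_i\in\{0,1\}$ be independent. Then
\[
\E\sup_{v\in V}\Big[\sum_i(Y_i-\E Y_i)\phi_i(v_i)-6\delta\sum_i\Var(Y_i)\chi(v_i)\Big]\le Ck/\delta^2 .
\]
\end{lemma}

\begin{proof}
Let $Y'$ be an independent copy of $Y$. Write $Y_i-Y_i'=\varepsilon_ib_i$, where $b_i=|Y_i-Y_i'|$ has mean $2\Var(Y_i)$ and the uniform signs $\varepsilon_i$ are independent of $b$. By Jensen's inequality, the left side is at most
\[
\E\sup_v\sum_ib_i\big(\varepsilon_i\phi_i(v_i)-\delta\chi(v_i)\big)+\delta\,\E\sup_v\sum_i(b_i-3\E b_i)\chi(v_i).
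\]
Lemma~\ref{lem:key}, applied to the coordinates with $b_i=1$, bounds the first term. In the second term, use Jensen's inequality again to replace $\E b_i$ by an independent copy $b_i'$. We have
\begin{equation}\label{eq:symm}
b_i-3b_i'\le2(b_i-b_i')-|b_i-b_i'| .
\end{equation}
The right side is distributed as $2|b_i-b_i'|(\varepsilon_i-\frac12)$. The second claim of Lemma~\ref{lem:key}, with offset $1/2$, now bounds the second term by $Ck$.
\end{proof}

\subsection{In-sample error}

We use an estimator built from pairwise tests, as in the $\rho$-estimation method of Baraud and Birg\'e~\cite{BB}. The particular test statistic appears in~\cite{Suresh}.

\begin{theorem}\label{thm:in}
For all $z_1,\dots,z_n\in\R^k$ there is an estimator $\hat\gamma$ with the following property. If the labels $y_i$ are independent with arbitrary log-odds $\theta_i$, then
\[
\E\sum_ih^2(z_i^T\hat\gamma,\theta_i)\le C\Big(k+\inf_{\gamma\in\R^k}\sum_ih^2(z_i^T\gamma,\theta_i)\Big).
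\]
\end{theorem}

\begin{proof}
For measurability, all parameters range over $\mathbb{Q}^k$. This does not change the infimum. Define
\[
T(\gamma,\gamma')=\sum_i\frac{\sigma(y_iz_i^T\gamma')-\sigma(y_iz_i^T\gamma)}{\sigma(y_iz_i^T\gamma')+\sigma(y_iz_i^T\gamma)} ,
\]
and let $\hat\gamma$ minimize $\sup_{\gamma'}T(\gamma,\gamma')$ to within an additive $1$.

We first bound the mean of one term. Let $p,q,q'$ be positive distributions on $\{-1,1\}$, and use $h$ also for their Hellinger distances. Put $t=(q'-q)/(q'+q)$ and $\Delta=\sum_y(q'-q)^2/(q'+q)$. Then $\Delta\ge h^2(q,q')$, $\sum_yqt=-\Delta/2$, and $\sum_yqt^2\le\Delta$. Expanding $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q)$ gives
\begin{equation}\label{eq:test}
\sum_ypt\le-\frac\Delta2+h^2(p,q)+2h(p,q)\sqrt\Delta\le5h^2(p,q)-\frac14h^2(q,q').
\end{equation}

Fix $\bar\gamma$, and define
\[
b=\sum_ih^2(z_i^T\bar\gamma,\theta_i),\qquad H(\gamma)=\sum_ih^2(z_i^T\bar\gamma,z_i^T\gamma),\qquad
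W=\sup_\gamma\big[T(\bar\gamma,\gamma)-\E T(\bar\gamma,\gamma)-\tfrac18H(\gamma)\big].
\]
By eqn.~\eqref{eq:test}, $T(\bar\gamma,\gamma)\le5b+W-H(\gamma)/8$ for every $\gamma$. Since $T$ is antisymmetric,
\begin{equation}\label{eq:basic}
\tfrac18H(\hat\gamma)\le5b+W+T(\hat\gamma,\bar\gamma)\le5b+W+\sup_\gamma T(\bar\gamma,\gamma)+1\le10b+2W+1 .
\end{equation}

It remains to bound $\E W$. Let $Y_i=\one\{y_i=1\}$ and $v_i=z_i^T(\gamma-\bar\gamma)$. Then $T(\bar\gamma,\gamma)-\E T(\bar\gamma,\gamma)=\sum_i(Y_i-\E Y_i)\phi_i(v_i)$, where
\[
\phi_i(t)=\tanh\frac{\ell_{i,1}(t)}2-\tanh\frac{\ell_{i,-1}(t)}2,\qquad
\ell_{i,y}(t)=\ln\frac{\sigma(y(z_i^T\bar\gamma+t))}{\sigma(yz_i^T\bar\gamma)} .
\]
We have $\ell_{i,y}(0)=0$, $0\le y\ell_{i,y}'\le1$, and $|\ell_{i,y}''|\le1/4$. So the $\phi_i$ satisfy the hypotheses of Lemma~\ref{lem:key}. Since $\Var(Y_i)=\sigma'(\theta_i)$, eqn.~\eqref{eq:hfacts} gives
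\[
\sum_i\Var(Y_i)\chi(v_i)\le C_2H(\gamma)+8b
\]
for an absolute constant $C_2\ge1$. Lemma~\ref{lem:bern} with $\delta=1/(48C_2)$ yields $\E W\le Ck+b$. The theorem follows from eqn.~\eqref{eq:basic} and the triangle inequality for $h$.
\end{proof}

\subsection{Out-of-sample error}

Passing to new points by uniform convergence would bring the logarithm back. Instead we take the median of three estimators. We adapt the analysis of majority votes by Aden-Ali, H{\o}gsgaard, Larsen, and Zhivotovskiy~\cite{AHLZ}, applying it to each level set of the error.

\begin{theorem}\label{thm:out}
For every measurable $z:\R^d\to\R^k$ there is an estimator $\hat f$ with the following property. If $n$ independent points are drawn from any distribution and labeled with arbitrary measurable log-odds $\theta(x)$, then
\[
\E\,h^2(\hat f(x),\theta(x))\le C\Big(\frac kn+\inf_{\gamma\in\R^k}\E\,h^2(z(x)^T\gamma,\theta(x))\Big).
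\]
\end{theorem}

\begin{proof}
We may assume $n\ge3$. Apply Theorem~\ref{thm:in} to three disjoint blocks of $m=\lfloor n/3\rfloor$ examples to get $\hat\gamma_1,\hat\gamma_2,\hat\gamma_3$. Let $\hat f(x)$ be the median of the three numbers $z(x)^T\hat\gamma_j$.

Fix $a\in(0,2)$ and let $E_\gamma=\{x:h^2(z(x)^T\gamma,\theta(x))>a\}$. A point $x$ lies in $E_\gamma$ exactly when $z(x)^T\gamma$ is outside an interval that depends only on $x$ and $a$. This has two consequences. First, by Sauer's lemma applied to each endpoint, the sets $E_\gamma$ cut out at most $(e+eJ/k)^{2k}$ subsets of any $J$ points. Second, the median has error above $a$ only if two of the three predictions do. Define
\[
p_a(x)=\Pr(x\in E_{\hat\gamma_1}),\qquad N_a=\E\,\#\{i\le m:x_i\in E_{\hat\gamma_1}\},
\]
where the probability is over the first block. The blocks are independent, so
\begin{equation}\label{eq:median}
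\E\,h^2(\hat f(x),\theta(x))\le3\int_0^2\E\,p_a(x)^2\,da .
\end{equation}

We claim that for every fixed measurable set $A$,
\begin{equation}\label{eq:local}
m\,\E[p_a(x)\one_A(x)]\le3N_a+4k\ln\big(e+2em\Pr(A)/k\big).
\end{equation}
Draw fresh points $x_1',\dots,x_m'$. Let $b_i$ and $b_i'$ indicate that $x_i'$ and $x_i$, respectively, lie in $E_\gamma\cap A$. Then $m\E[p_a\one_A]-3N_a\le\E\max_\gamma\sum_i(b_i-3b_i')$. Apply eqn.~\eqref{eq:symm} and swap each pair $x_i,x_i'$ at random. This gives the upper bound
\[
\E\max_\gamma\sum_i\big(2\varepsilon_i(b_i-b_i')-|b_i-b_i'|\big).
\]
For a fixed pattern $(b,b')$, the exponential of half this sum has mean at most $1$, because $\cosh1\le e^{1/2}$. Given the points, the expected maximum is thus at most twice the logarithm of the number of patterns. This is at most $4k\ln(e+eJ/k)$, where $J$ counts those of the $2m$ points that lie in $A$. Jensen's inequality proves eqn.~\eqref{eq:local}.

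Take $A=\{p_a>s\}$ with $0<s<1$, and let $W_s$ be the left side of eqn.~\eqref{eq:local}. Since $m\Pr(A)\le W_s/s$,
\[
W_s\le3N_a+4k\ln\frac{16e}s+4k\ln\Big(1+\frac{W_s}{8k}\Big)\le3N_a+4k\ln\frac{16e}s+\frac{W_s}2 .
\]
Hence $m\,\E p_a^2=\int_0^1W_s\,ds\le6N_a+Ck$. Finally, $\int_0^2N_a\,da$ is the expected total error of $\hat\gamma_1$ on its own block. Bound it by Theorem~\ref{thm:in}, conditionally on the points, and substitute into eqn.~\eqref{eq:median}.
\end{proof}

\section{Bounding the minimax risk}

We treat two sampling schemes together. The \emph{random design} scheme is eqn.~\eqref{eq:model}. In the \emph{fixed design} scheme, $\Dc$ is uniform on the $n$ rows of a matrix $X$, and each row receives one independent label.

\begin{definition}\label{def:sketch}
A \emph{sketch} consists of a matrix $P\in\R^{d\times k}$ with $k\ge0$ orthonormal columns and a bounded Borel set $S$. Its features are $z(x)=\one_S(x)P^Tx$. Its \emph{residual} is
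\[
\res(P,S)=\Pr(x\notin S)+R^2\big\|(I-PP^T)\,\E[xx^T\one_S(x)]\,(I-PP^T)\big\|_2 ,
\]
and its \emph{cost} is $k/n+\res(P,S)$.
\end{definition}

By the Courant--Fischer theorem, $\Psi_n(\Dc,R)$ is the infimum of the cost. The empty sketch shows that $\Psi_n\le1$. In the fixed design scheme, $\Psi_n$ equals the quantity in eqn.~\eqref{eq:fixed}. Indeed, after deleting $j$ rows of $X$, the $(k+1)$st singular value is still at least $s_{k+j+1}$, so nothing is gained by discarding points.

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
In either scheme, every sketch has an estimator $\hat f$ that sees points only through $z(x)$ and satisfies
\[
\sup_{\|\beta\|_2\le R}\E\,\Hc(\hat f,\beta)\le C\big(k/n+\res(P,S)\big).
\]
In particular, the minimax risk is at most $C\Psi_n(\Dc,R)$.
\end{theorem}

\begin{proof}
Take $\gamma=P^T\beta$. Outside $S$ we have $z(x)^T\gamma=0$. On $S$ we have $x^T\beta-z(x)^T\gamma=x^T(I-PP^T)\beta$. So eqn.~\eqref{eq:klfacts} gives
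\begin{equation}\label{eq:bias}
\E\,h^2(x^T\beta,z(x)^T\gamma)\le\E\kl(x^T\beta,z(x)^T\gamma)\le\res(P,S).
\end{equation}
If $k=0$, use $\hat f=0$. Otherwise use Theorem~\ref{thm:out} for random design and Theorem~\ref{thm:in} for fixed design.
\end{proof}

\subsection{A matching lower bound}\label{sec:lower}

By rescaling $x$, we may assume that $R=1$. Fix a level $\theta>0$. We describe an algorithm that either finds a sketch of cost $O(\theta)$ or proves that the minimax risk is $\Omega(\theta)$. It alternates between weights on the points and a covariance matrix for a Gaussian prior on $\beta$. The reweighting is related to Tyler's estimator~\cite{Tyler} and Lewis weights~\cite{CP}. The two possible outcomes resemble the alternative between a heavy subspace and radial isotropic position in~\cite{HardtMoitra}.

Put $\nu=200n$, and choose an integer $r\ge2$ with $d\,2^{1-r}\le\nu\theta$. Choose $L>0$ with $\Pr(\|x\|_2>L)\le\theta$. Within the algorithm, points of norm above $L$ are replaced by zero.

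\textbf{Algorithm 1.} Start with the weight function $w\equiv1$, and repeat the following steps.
\begin{enumerate}
\item Compute
\[
M=\theta^{-1}\E[w(x)xx^T],\qquad \Gamma=(\nu\theta)^{-1}M^{r-1}(I+M^r)^{-1},\qquad q(x)=x^T\Gamma x .
\]
Put $a=\min\{1,wq\}$, $b=\max\{wq,\one\{w<1\}\}$, $A=\E a$, and $B=\E b$.
\item If $B\le\theta$, return the sketch with $S=\{x:w(x)=1,\ \|x\|_2\le L\}$ whose columns are the eigenvectors of $M$ with eigenvalue above $1$.
\item Otherwise, if $A\ge B/2$, return the \emph{certificate} $(\Gamma,a,B)$.
\item Otherwise, multiply $w(x)$ by $e^{\kappa(x)/(8r)}$. Here $\kappa=-1$ where $wq>1$, $\kappa=1$ where $wq\le1$ and $w<1$, and $\kappa=0$ elsewhere.
\end{enumerate}
The weights are always nonnegative integer powers of $e^{-1/(8r)}$, so $0<w\le1$.

\begin{lemma}\label{lem:alg}
Algorithm 1 stops after $O(r^2\ell)$ iterations, where $\ell=\ln(3+L^2/\theta)$. A returned sketch has cost at most $403\theta$. A returned certificate has $B>\theta$ and satisfies, under the original distribution,
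\begin{equation}\label{eq:cert}
\begin{gathered}
\tr\Gamma\le3B/\theta,\qquad \E\min\{1,q\}\le2B,\\
0\le a\le\min\{1,q\},\qquad \E a\ge B/2,\qquad \E[a\,uu^T]\preceq I/\nu .
\end{gathered}
\end{equation}
Here $u(x)=\Gamma^{1/2}x/\sqrt{q(x)}$ when $q(x)>0$, and $u(x)=0$ otherwise.
\end{lemma}

\begin{proof}
Define
\[
\psi(\lambda)=\frac1r\ln(1+\lambda^r),\qquad \omega(\lambda)=\lambda\psi'(\lambda)=\frac{\lambda^r}{1+\lambda^r},\qquad D=\tr\omega(M).
\]
Then $\Gamma=\psi'(M)/(\nu\theta)$. For the truncated points,
\begin{equation}\label{eq:iso}
\E[wq\,uu^T]=\theta\,\Gamma^{1/2}M\Gamma^{1/2}=\omega(M)/\nu\preceq I/\nu,\qquad D=\nu\,\E[wq]\le\nu B .
\end{equation}

\emph{The outputs.} In step 2, the number of columns is at most $2D\le400n\theta$. We have $\Pr(x\notin S)\le B+\theta\le2\theta$. Since $\E[xx^T\one_S]\preceq\theta M$, the spectral term of the residual is at most $\theta$. So the cost is at most $403\theta$.

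In step 3, use $\psi'(\lambda)\le2\omega(\lambda)$ for $\lambda\ge1/2$ and $\psi'(\lambda)\le2^{1-r}$ for $\lambda<1/2$. This gives $\nu\theta\tr\Gamma\le2D+\nu\theta\le3\nu B$. We have $\min\{1,q\}\le b$ for $\|x\|_2\le L$. The other points have $a=0$ and total probability at most $\theta<B$. The remaining claims follow from the definitions and eqn.~\eqref{eq:iso}.

\emph{Progress.} Consider the nonnegative potential
\[
G=\E\ln(1/w)+\nu^{-1}\tr\psi(M).
\]
Let $G_t$, $M_t$, and $D_t$ correspond to the weights $we^{t\kappa}$, for $0\le t\le1/(8r)$. Checking the three cases in step 4 gives
\[
G_0'=\E[\kappa(wq-1)]=-(B-A)\le-B/2 .
\]
Let $\lambda_i$ be the eigenvalues of $M_t$. In its eigenbasis, the standard formula for the second derivative of a trace function reads
\[
\nu G_t''=\tr\big(\psi'(M_t)M_t''\big)+\sum_{i,j}\frac{\psi'(\lambda_i)-\psi'(\lambda_j)}{\lambda_i-\lambda_j}\,(M_t')_{ij}^2 ,
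\]
where the quotient means $\psi''(\lambda_i)$ if $\lambda_i=\lambda_j$. Since $0\preceq M_t''\preceq M_t$, the first term is at most $D_t$. Since $-M_t\preceq M_t'\preceq M_t$, we can write $(M_t')_{ij}=\sqrt{\lambda_i\lambda_j}\,K_{ij}$ with $K$ symmetric and $\|K\|_2\le1$. For $\lambda_i>\lambda_j$, the mean value theorem and $\lambda\omega'(\lambda)\le r\omega(\lambda)$ give
\[
\lambda_i\lambda_j\frac{\psi'(\lambda_i)-\psi'(\lambda_j)}{\lambda_i-\lambda_j}
\le\lambda_j\frac{\omega(\lambda_i)-\omega(\lambda_j)}{\lambda_i-\lambda_j}\le r\,\omega(\lambda_i).
\]
The case of equal eigenvalues follows by continuity. The double sum is therefore at most $r\sum_{i,j}(\omega(\lambda_i)+\omega(\lambda_j))K_{ij}^2\le2rD_t$. Moreover, $M_t\preceq e^tM_0$ implies $D_t\le e^{rt}D_0\le e^{1/8}\nu B$. Hence $G_t''\le4rB$, and step 4 decreases $G$ by at least
\[
\frac{B}{16r}-\frac{2rB}{(8r)^2}=\frac B{32r}.
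\]

\emph{Number of iterations.} We have $\|M\|_2\le L^2/\theta$ and $q\le L^2/\theta$. A weight decreases only when $w>1/q$, so $\ln(1/w)\le2\ell$ throughout. Also, $\psi(\lambda)\le2\ell\,\omega(\lambda)$ for $0\le\lambda\le L^2/\theta$. It follows that $G\le4\ell B$. Each update thus multiplies $G$ by at most $1-1/(128r\ell)$.

Initially $G\le d\ell/\nu\le2^r\ell\theta$, so $G\le\ell\theta$ after $O(r^2\ell)$ updates. Each update also decreases $G$ by at least $\theta/(32r)$, so at most $32r\ell$ more can occur.
\end{proof}

A certificate describes a prior under which labels carry little information, while accurate prediction needs information about many directions. We make this precise with the mutual information bound of Russo and Zou~\cite{RZ}.

\begin{lemma}\label{lem:prior}
If Algorithm 1 returns a certificate, then in either scheme every estimator, possibly randomized, satisfies $\sup_{\|\beta\|_2\le1}\E\,\Mc(\hat f,\beta)\ge c\theta$.
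\end{lemma}

\begin{proof}
Let $g\sim N(0,I_d)$ and $\zeta=\sqrt{\theta/(300B)}\le1$. Set $\beta=\zeta\Gamma^{1/2}g$ if this vector has norm at most $1$, and $\beta=0$ otherwise. By eqn.~\eqref{eq:cert} and Markov's inequality, the second case has probability at most $0.01$.

Let $\mathcal I$ be the mutual information between $g$ and the data. It is at most the average divergence of the law of the data given $g$ from its law under $\beta=0$. In either scheme, eqn.~\eqref{eq:klfacts} and Jensen's inequality give
\[
\mathcal I\le n\,\E\min\{1,(x^T\beta)^2\}\le n\,\E\min\{1,q(x)\}\le2nB\le4nA .
\]

Define the data-dependent vector $v=\E_x[a(x)\sign(\hat f(x))\,u(x)]$. By the Cauchy--Schwarz inequality and eqn.~\eqref{eq:cert}, $\|v\|_2^2\le A/\nu$. If $g$ were independent of $v$, we would have $\ln\E e^{s\,v^Tg}\le s^2A/(2\nu)$. The Donsker--Varadhan inequality, optimized over $s>0$, therefore gives
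\[
\E\,v^Tg\le\sqrt{2\mathcal IA/\nu}\le A/5 .
\]

Now draw an independent point $x$ with density $a/A$ relative to $\Dc$, and put $\xi=\sign(\hat f(x))\,u(x)^Tg$. We have just shown that $\E\xi\le1/5$. On the other hand, $|\xi|$ is the absolute value of a standard Gaussian. Its negative part $\xi_-=\max\{0,-\xi\}$ therefore satisfies
\[
0.29\le\tfrac12\big(\sqrt{2/\pi}-\tfrac15\big)\le\E\xi_-\le0.09+\sqrt{\Pr(\xi<-0.09)} .
\]
So with probability at least $0.04-0.01$, both $\xi<-0.09$ and $\beta=\zeta\Gamma^{1/2}g$ hold. On this event $\hat f(x)$ has the wrong sign and $|x^T\beta|\ge0.09\,\zeta\sqrt{q(x)}$. Consequently
\[
\big(\sigma(x^T\beta)-\tfrac12\big)^2\ge c\min\{1,\zeta^2q(x)\}\ge c\,\zeta^2a(x).
\]
Returning to the distribution $\Dc$, we obtain $\E\,\Mc(\hat f,\beta)\ge c\,\zeta^2A\ge c\theta$.
\end{proof}

\begin{theorem}\label{thm:lower}
In either scheme, for all $\Dc$, $R>0$, and $n\ge1$, every estimator satisfies
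\[
\sup_{\|\beta\|_2\le R}\E\,\Hc(\hat f,\beta)\ge\sup_{\|\beta\|_2\le R}\E\,\Mc(\hat f,\beta)\ge c\,\Psi_n(\Dc,R).
\]
\end{theorem}

\begin{proof}
We may assume $\Psi_n>0$. Run Algorithm 1 with $\theta=\Psi_n/404$. No sketch has cost at most $403\theta$, so by Lemma~\ref{lem:alg} it returns a certificate. Apply Lemma~\ref{lem:prior}.
\end{proof}

\subsection{An efficient estimator}

Finally, we analyze the sketched regression problem of~\cite{DKRD} on the features of Definition~\ref{def:sketch}:
\begin{equation}\label{eq:solve}
\hat\gamma=\argmin_{\gamma\in\R^k}\sum_{i=1}^n\ln\big(1+e^{-y_iz(x_i)^T\gamma}\big)+\frac{\|\gamma\|_2^2}{2R^2},\qquad \hat f(x)=z(x)^T\hat\gamma .
\end{equation}

\begin{theorem}\label{thm:efficient}
Let $\Dc$ be uniform on the rows of an $N\times d$ matrix whose rows have norm at most $L$. A sketch of cost at most $C(\Psi_n+1/n)$ can be computed without labels in
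\[
O\big(\log(2n)\log^2(2d)\log(3+nR^2L^2)\big)
\]
iterations. Each takes one singular value decomposition of the reweighted matrix and $O(Nd^2)$ further arithmetic operations. Under eqn.~\eqref{eq:model}, the predictor of eqn.~\eqref{eq:solve} then satisfies $\E\,\Hc(\hat f,\beta)\le C\ln(2n)(\Psi_n+1/n)$.
\end{theorem}

The proof is in Appendix~\ref{app:eff}.

\section{Future work}

It would be valuable to attain eqn.~\eqref{eq:main} in polynomial time, without the logarithm of Theorem~\ref{thm:efficient}. A second problem is to find the minimax unweighted classification error of every design; Corollary~\ref{cor:losses} shows that it is not a function of $\Psi_n$ alone. Finally, Lemma~\ref{lem:key} does not involve the logistic link, and it may lead to sharp rates for other generalized linear models.

\appendix

\section{Extensions}\label{app:ext}

This appendix concerns the random design scheme.

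\begin{corollary}[No norm constraint]\label{cor:inf}
The minimax risk over all $\beta\in\R^d$ is within constant factors of $\E\rank(X)/n$, where $X$ has rows $x_1^T,\dots,x_n^T$.
\end{corollary}

\begin{proof}
Define $\Psi_n(\Dc,\infty)=\inf_V\{\dim V/n+\Pr(x\notin V)\}$, where $V$ ranges over subspaces. The proof of Theorem~\ref{thm:upper}, with $S=V$ and $P$ a basis of $V$, gives risk at most $C\Psi_n(\Dc,\infty)$ for every $\beta$.

For the lower bound, take for each $R\ge1$ a sketch of cost at most $\Psi_n(\Dc,R)+1/R\le2$. Let $V_R$ be its column span and $S_R$ its set. Then $\E[\dist(x,V_R)^2\one_{S_R}]\le2d/R^2$, so
\[
\Pr\big(\dist(x,V_R)^2>1/R\big)\le\Pr(x\notin S_R)+2d/R .
\]
Along some sequence $R\to\infty$, the spaces $V_R$ have the same dimension and converge to a subspace $V$. Fatou's lemma gives $\dim V/n+\Pr(x\notin V)\le\sup_R\Psi_n(\Dc,R)$. By Theorem~\ref{thm:lower}, the risk is at least $c\Psi_n(\Dc,\infty)$.

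Finally, $\E\rank(X)\le\dim V+n\Pr(x\notin V)$ for every $V$. Conversely, the increments of the expected rank are nonincreasing in $n$. So a fresh point misses the row span of $X$ with probability at most $\E\rank(X)/n$. Taking $V$ to be this span gives $\Psi_n(\Dc,\infty)\le2\E\rank(X)/n$.
\end{proof}

\begin{corollary}[Unknown radius]
For every $\Dc$ there is one estimator that satisfies $\E\,\Hc(\hat f,\beta)\le C(\Psi_n(\Dc,\|\beta\|_2)+1/n)$ for all $\beta\in\R^d$.
\end{corollary}

\begin{proof}
We may assume $n\ge2$. For $0\le j\le\lceil\log_2n\rceil$, let $R_j\in(0,\infty]$ be the supremum of the radii with $\Psi_n(\Dc,R)\le2^j/n$. For $t\ge1$ we have $\Psi_n(\Dc,R)\le\Psi_n(\Dc,tR)\le t^2\Psi_n(\Dc,R)$. This and the preceding proof give $\Psi_n(\Dc,R_j)\le2^j/n$. Half of the sample therefore yields predictors $\hat f_j$ with risk at most $C2^j/n$ whenever $\|\beta\|_2\le R_j$.

Each $\hat f_j$, together with $\Dc$, defines a law for $(x,y)$. Given candidate laws indexed by $j\ge0$ and $m$ independent observations, Birg\'e's selection procedure~\cite{Birge} has squared Hellinger risk at most $C\inf_j\{h_j^2+(j+1)/m\}$, where $h_j$ is the distance from candidate $j$ to the true law. Apply it to the other half of the sample, and consider the least $j$ with $\Psi_n(\Dc,\|\beta\|_2)\le2^j/n$.
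\end{proof}

\begin{corollary}[Unknown design]
Let $N\ge(n+1)^2$. One estimator, given $R$, $n$ labeled points, and $N-n-1$ unlabeled points, has risk at most $C(\Psi_n(\Dc,R)+d\ln d/N)$ for every $\Dc$ and every $\|\beta\|_2\le R$.
\end{corollary}

\begin{proof}
To predict at a query point, let $\Dc_N$ be the empirical distribution of all $N$ points, including the query. Use the estimator of Theorem~\ref{thm:upper} for the best sketch of $\Dc_N$.

For the analysis, first draw $N$ independent points. Then choose the $n$ training indices and the query index independently and uniformly, and draw the labels. The expected error is at most $C\,\E\Psi_n(\Dc_N,R)$. The indices are distinct with probability at least $1/2$, and conditioning on this event gives the actual experiment. So the actual risk is at most twice as large.

Given a sketch $(P,S)$ for $\Dc$, let $v(x)=R\,\one_S(x)(I-PP^T)x$ and $\lambda=\|\E vv^T\|_2$. Remove from $S$ the points with $\|v\|_2^2>d$, which have probability at most $\lambda$. By the matrix Chernoff bound~\cite[Theorem 5.1.1]{Tropp}, the expected spectral term of the new sketch under $\Dc_N$ is at most $(e-1)\lambda+d\ln d/N$. Hence $\E\Psi_n(\Dc_N,R)\le3\Psi_n(\Dc,R)+d\ln d/N$.
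\end{proof}

\begin{corollary}[Other losses]\label{cor:losses}
Suppose $\Psi_n>0$. The minimax excess logistic loss lies between $c\Psi_n$ and $C\Psi_n\ln(e/\Psi_n)$. The minimax excess misclassification probability lies between $c\Psi_n$ and $C\sqrt{\Psi_n}$, and both of these orders occur.
\end{corollary}

\begin{proof}
The excess logistic loss is $\E\kl(x^T\beta,f(x))\ge\Hc(f,\beta)$. For the upper bound, clip the predicted probabilities to $[\Psi_n/2,1-\Psi_n/2]$. The Hellinger risk remains $O(\Psi_n)$. Now use $\KL(p\|q)\le(2+\ln\|p/q\|_\infty)\,h^2(p,q)$~\cite{BM}.

The excess misclassification probability is $\E[|2\sigma(x^T\beta)-1|\,\one\{\sign f(x)\ne\sign x^T\beta\}]$, which lies between $4\Mc$ and $2\sqrt{\Mc}$. For the last claim take $d=R=1$. If $x=1$ always, then $\Psi_n=1/n$, and testing $\beta=\pm1/\sqrt n$ shows that the excess error is at least $c/\sqrt n$. If $x=1$ with probability $1/n$ and $x=0$ otherwise, then again $\Psi_n=1/n$, but the excess error is at most $1/n$.
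\end{proof}

\section{Proof of Theorem~\ref{thm:efficient}}\label{app:eff}

Rescale so that $R=1$. Run Algorithm 1 with $r=2+\lceil\log_2d\rceil$ at the levels $\theta=1/n,2/n,4/n,\dots$ until it returns a sketch. By Lemma~\ref{lem:prior} and Theorem~\ref{thm:upper}, a certificate is possible only when $\theta\le C\Psi_n\le C$. So there are $O(\log2n)$ runs, and the last has $\theta\le C(\Psi_n+1/n)$. Lemma~\ref{lem:alg} gives the cost and the iteration count.

It remains to bound the risk. If $k=0$, use eqn.~\eqref{eq:bias}. Otherwise we use the usual bracketing argument for likelihood estimators~\cite{WS}. Condition on the points, and let $p_i$ be the true distribution of $y_i$. Let $q_i^\gamma(y)$ be $\sigma(y\,z(x_i)^T\gamma)$ rounded up to a multiple of $1/n$. The array $q^\gamma$ is determined by the signs of at most $2n^2$ affine functions of $\gamma$, so it takes at most $(2n)^{Ck}$ values.

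For a fixed array $q$, put $\Delta_i(q)=\sum_y(\sqrt{p_i(y)}-\sqrt{q_i(y)})^2$. Since $\sum_yq_i(y)\le1+2/n$,
\[
\E\sqrt{q_i(y_i)/p_i(y_i)}\le\exp\big(1/n-\Delta_i(q)/2\big).
\]
Multiply over $i$, sum over the arrays, and apply Jensen's inequality. This gives
\[
\E\max_q\sum_i\Big(\ln\frac{q_i(y_i)}{p_i(y_i)}+\Delta_i(q)\Big)\le Ck\ln(2n).
\]
Compare $\hat\gamma$ with $\gamma=P^T\beta$ in eqn.~\eqref{eq:solve}. The penalty at $\gamma$ is at most $1/2$, so
\[
\E\sum_i\ln\frac{q_i^{\hat\gamma}(y_i)}{p_i(y_i)}\ge-\frac12-\sum_i\kl(x_i^T\beta,z(x_i)^T\gamma).
\]
Undoing the rounding gives $h^2(\hat f(x_i),x_i^T\beta)\le2\Delta_i(q^{\hat\gamma})+4/n$. Average over the points and use eqn.~\eqref{eq:bias} to obtain
\[
\E\sum_ih^2(\hat f(x_i),x_i^T\beta)\le C\big(k\ln(2n)+n\res(P,S)\big).
\]
The proof of eqn.~\eqref{eq:local} applies to any estimator of $\gamma$. Use it with $m=n$ and $A=\R^d$, and integrate over $a\in(0,2)$. We conclude that $\E\,\Hc(\hat f,\beta)\le C(k\ln(2n)/n+\res(P,S))$, which proves the theorem. \qed

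\end{document}
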